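# A Short Proof of the Corrected Limit Theorem for the Discriminating Affinity Tensor

Claude

*Autonomous unpublished manuscript*

***Abstract*— The discriminating affinity tensor of Hu, Qi, Cheung, and Cai assigns a similarity to two pairs of high-dimension-low-sample-size (HDLSS) observations. Their main theorem states that this similarity tends to 0, to 1, or to an intermediate constant, according to the four cluster labels. However, the theorem is false under its printed hypotheses, so it cannot be proved at full strength. This article gives two counterexamples and then proves the whole published conclusion, for the unchanged tensor, under two added assumptions. The proof needs only Chebyshev's inequality and an elementary comparison of six distances. The first added assumption is necessary. The second cannot be dropped, but it is automatic for nondegenerate populations that are Gaussian or have independent features. For those populations, the theorem is therefore proved in exactly the models in which it is true.**

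***Index Terms*— Affinity tensor, anchor-based distance, anticoncentration, high-dimension-low-sample-size (HDLSS) data, tensor spectral clustering.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$, $c$ | Feature dimension and number of clusters. |
| $\mathcal F_p$, $\boldsymbol\mu_p$, $\boldsymbol\Sigma_p$ | Population $p$, its mean, and its covariance. |
| $d_{ij}$ | Euclidean distance between $\boldsymbol x_i$ and $\boldsymbol x_j$. |
| $\kappa_{pq}$ | Limit of $d_{ij}/\sqrt n$ for labels $p,q$. |
| $\mathcal T^\star$ | The tensor entry $\mathcal T^\star_{i,j,k,l}$. |
| $\delta$ | Range (maximum minus minimum) of the six distances. |
| $\rho$ | Range of the four interpair distances. |

## I. Introduction

Tensor spectral clustering groups data by comparing several samples at once. For HDLSS data, Hu et al. [1] base this comparison on the anchor-based distance $\phi(\boldsymbol x_i,\boldsymbol x_j,\boldsymbol x_k)=|d_{ik}-d_{jk}|$. The pairs $(\boldsymbol x_i,\boldsymbol x_k)$ and $(\boldsymbol x_j,\boldsymbol x_l)$ have four *interpair* distances $d_{ij},d_{jk},d_{kl},d_{li}$ and two *intrapair* distances $d_{ik},d_{jl}$. With every $\phi$ written out, the definition in [1, (9)–(11)] reads

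$$\mathcal T^\star=\exp\Big(-\sigma\frac{\zeta}{\eta+\varepsilon}\Big),\tag{1}$$

where $\sigma,\varepsilon>0$ are fixed and

$$\begin{aligned}
\zeta&=\sum_{e\in\{ij,jk,kl,li\}}\ \sum_{f\in\{ik,jl\}}(d_e-d_f)^2,\\
\eta&=\sqrt n\,\big(2|d_{ij}-d_{jk}|+|d_{jk}-d_{kl}|+|d_{li}-d_{ij}|\big).
\end{aligned}\tag{2}$$

One copy of $|d_{ij}-d_{jk}|$ is presumably a misprint for $|d_{kl}-d_{li}|$. Everything below holds for both readings.

Throughout, $\boldsymbol x_i,\boldsymbol x_j,\boldsymbol x_k,\boldsymbol x_l$ are independent samples from $\mathcal F_p,\mathcal F_q,\mathcal F_r,\mathcal F_s$, respectively, and $n\to\infty$. The main theorem of [1], Theorem 2 there, asserts that Assumption 1 below implies

$$\mathcal T^\star\xrightarrow{P}\begin{cases}0,&\text{if and only if } p=r\ne q=s,\\ 1,&\text{if and only if } p=q=r=s,\\ \lambda\in(0,1),&\text{otherwise.}\end{cases}\tag{3}$$

This implication is false. The present article therefore proves a corrected theorem rather than the printed one. Its contributions are the following.

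1) Statement (3) is shown to fail for three well-separated Gaussian clusters (Section III-A) and, for a different reason, inside a single cluster (Section IV-B).
2) All of (3) is proved in a few lines, with an explicit $\lambda$, under a separation assumption and a fluctuation assumption (Section III-B). No lemma of [1] is used.
3) The separation assumption is shown to be necessary (Section III-C). The fluctuation assumption is verified for Gaussian populations, for independent features, and for the synthetic models of [1] (Section IV-A).

## II. Related Works

### A. Distances in High-Dimension-Low-Sample-Size Data

Hall et al. [2] showed that scaled distances between HDLSS samples converge to constants. Sarkar and Ghosh [3] turned this into a clustering tool by averaging $|d_{ik}-d_{jk}|$ over the anchors $\boldsymbol x_k$. Lemma 1 below follows their approach of passing the limits of the distances through a continuous function. Their consistency results also require a separation condition, (A2) in the arXiv version of [3]. Assumption 2 is a stronger relative of it, which asks every anchor to separate the clusters. At the finer scale of fluctuations, Li [4] proved that interpoint distances are asymptotically normal under regularity conditions. Assumption 3 asks only that the fluctuations have a definite order of magnitude.

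### B. Tensor Spectral Clustering

Peng et al. [5] measured pair-to-pair similarity by a ratio of Euclidean distances, and Hu et al. [1] replaced those distances by anchor-based ones. The argument for (3) in [1] is placed, with two auxiliary lemmas, in a supplement that I have not seen. The counterexamples here concern the statement itself and do not depend on that argument. I know of no other proof and no earlier correction.

## III. Method

Section III-A expresses the tensor entry through six convergent quantities. Section III-B proves the corrected theorem, and Section III-C shows that its separation assumption is forced. The notation $Y_n=O_P(1)$ means $\lim_{K\to\infty}\limsup_nP(|Y_n|>K)=0$, where $Y_n$ may take the value $\infty$.

### A. Asymptotic Behavior of the Six Distances

The hypotheses of [1] are as follows.

*Assumption 1:*

1) The fourth moments of the features are uniformly bounded.
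2) $\operatorname{Var}(d_{ij}^2)=o(n^2)$ for any two independent samples.
3) For all $p,q$, the finite limits $a_{pq}=\lim n^{-1}\|\boldsymbol\mu_p-\boldsymbol\mu_q\|^2$ and $\tau_p^2=\lim n^{-1}\operatorname{tr}\boldsymbol\Sigma_p$ exist.

Put $\kappa_{pq}=(\tau_p^2+\tau_q^2+a_{pq})^{1/2}$ and

$$\boldsymbol u_n=n^{-1/2}(d_{ij},d_{jk},d_{kl},d_{li};\,d_{ik},d_{jl}),\qquad \boldsymbol\kappa=(\kappa_{pq},\kappa_{qr},\kappa_{rs},\kappa_{sp};\,\kappa_{pr},\kappa_{qs}).$$

By (2), $\zeta=nZ(\boldsymbol u_n)$ and $\eta=nH(\boldsymbol u_n)$, where

$$Z(\boldsymbol u)=\sum_{e=1}^4\sum_{f=5}^6(u_e-u_f)^2,\qquad H(\boldsymbol u)=2|u_1-u_2|+|u_2-u_3|+|u_4-u_1|.$$

In the other reading of (2), one copy of $|u_1-u_2|$ becomes $|u_3-u_4|$. In both readings, $H$ vanishes exactly when the first four coordinates agree, and $Z$ vanishes exactly when all six agree. The differences in $\eta$ link all four interpair distances, and $\zeta$ has eight terms, so

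$$\eta\ge\sqrt n\,\rho,\qquad \zeta\le8\delta^2.\tag{4}$$

*Lemma 1:* Under Assumption 1, $\boldsymbol u_n\xrightarrow{P}\boldsymbol\kappa$. If $Z(\boldsymbol\kappa)>0$, then

$$\mathcal T^\star\xrightarrow{P}\exp\big(-\sigma Z(\boldsymbol\kappa)/H(\boldsymbol\kappa)\big),\tag{5}$$

where the right side means 0 if $H(\boldsymbol\kappa)=0$.

*Proof:* Independence gives $E\,d_{ij}^2=\|\boldsymbol\mu_p-\boldsymbol\mu_q\|^2+\operatorname{tr}\boldsymbol\Sigma_p+\operatorname{tr}\boldsymbol\Sigma_q$. By Chebyshev's inequality, $d_{ij}^2/n\xrightarrow{P}\kappa_{pq}^2$, and likewise for the other five distances. Now apply continuity to

$$\frac{\zeta}{\eta+\varepsilon}=\frac{Z(\boldsymbol u_n)}{H(\boldsymbol u_n)+\varepsilon/n}.\qquad\square$$

The lemma already contradicts the printed theorem.

*Example 1 (Failure Between Clusters):* Let $\mathbf 1=(1,\dots,1)^\top$, and take

$$\boldsymbol x_i,\boldsymbol x_k\sim\mathcal N(\mathbf 0,\boldsymbol I),\qquad \boldsymbol x_j\sim\mathcal N(\mathbf 1,\boldsymbol I),\qquad \boldsymbol x_l\sim\mathcal N(-\mathbf 1,\boldsymbol I).$$

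Assumption 1 holds, with variances of order $n$, and $\boldsymbol\kappa=(\sqrt3,\sqrt3,\sqrt3,\sqrt3;\sqrt2,\sqrt6)$. Thus $H(\boldsymbol\kappa)=0<Z(\boldsymbol\kappa)$ and $\mathcal T^\star\xrightarrow{P}0$. Since $q\ne s$, statement (3) requires a positive limit.

### B. Corrected Theorem via Opposite Distances

The first added assumption excludes the coincidence in Example 1.

*Assumption 2 (Separation):* For all labels $p,q,s$, the equality $\kappa_{pq}=\kappa_{ps}$ implies $q=s$.

Within one cluster, the ratio in (5) is $0/0$, so continuity gives no answer. The useful observation is that $\eta\ge\sqrt n\,|d_{ij}-d_{kl}|$, and that the opposite distances $d_{ij}$ and $d_{kl}$ are independent. A condition on the law of a single distance is therefore enough.

*Assumption 3 (Fluctuation):* For each population, let $W=d_{ij}^2-d_{kl}^2$ be computed from four independent samples of it. There are constants $\beta_n>0$ such that $|W|/\beta_n=O_P(1)$ and $\beta_n/|W|=O_P(1)$.

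No rate is imposed on $\beta_n$, and it may depend on the population.

*Theorem 1:* Under Assumptions 1–3, statement (3) holds with $\lambda=\exp(-\sigma Z(\boldsymbol\kappa)/H(\boldsymbol\kappa))$. Assumption 2 is used only when the labels are not all equal, and Assumption 3 only when they are.

*Proof:* Suppose first that the labels are not all equal. If $H(\boldsymbol\kappa)=0$, then $\kappa_{pq}=\kappa_{ps}$ and $\kappa_{qp}=\kappa_{qr}$, so $q=s$ and $p=r$. Conversely, these two equalities of labels give $H(\boldsymbol\kappa)=0$. If $Z(\boldsymbol\kappa)$ were 0, then in addition $\kappa_{pq}=\kappa_{pr}$, so $q=r$ and all labels would agree. Hence $Z(\boldsymbol\kappa)>0$. Lemma 1 now gives the limit 0 when $p=r\neq q=s$, and the limit $\lambda\in(0,1)$ otherwise.

Suppose next that the labels are all equal. Then $\delta/\sqrt n\xrightarrow{P}0$ by Lemma 1. Let $L$ be the largest of the six distances, and let $\Delta$ be the range of their squares. Assumption 3 gives $P(W\ne0)\to1$. On this event, factoring differences of squares yields

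$$\delta\le\frac{\Delta}{L},\qquad \rho\ge|d_{ij}-d_{kl}|\ge\frac{|W|}{2L}.$$

By (4),

$$\frac{\zeta}{\eta+\varepsilon}\le\frac{8\delta^2}{\sqrt n\,\rho}\le16\cdot\frac{\delta}{\sqrt n}\cdot\frac{\Delta}{\beta_n}\cdot\frac{\beta_n}{|W|}.\tag{6}$$

Let $S$ be the squared distance between two further independent samples of the population. Each of the six differences $d_e^2-S$ has the law of $W$, so $\Delta/\beta_n\le2\max_e|d_e^2-S|/\beta_n=O_P(1)$. The right side of (6) therefore tends to 0 in probability, and $\mathcal T^\star\xrightarrow{P}1$.

The three cases exhaust all label patterns and have different limits, which proves the "only if" assertions. $\square$

### C. Necessity of the Separation Assumption

Part of the within-cluster claim survives under the printed hypotheses alone.

*Proposition 1:* Let Assumption 1 hold, and suppose that $p=q=r$ and $Z(\boldsymbol\kappa)=0$. This includes the case of four equal labels. Then, for every $\alpha>0$,

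$$\liminf_{n\to\infty}P(\mathcal T^\star>1-\alpha)\ge2/3.$$

In particular, 1 is the only possible constant limit.

*Proof:* Four samples split into two pairs in three ways. Let $\rho_1,\rho_2,\rho_3$ be the ranges of the corresponding sets of interpair distances. Any two of these sets overlap and together contain all six distances, so their ranges sum to at least $\delta$. Hence at least two of $\rho_1,\rho_2,\rho_3$ are at least $\delta/2$.

Permutations of $\boldsymbol x_i,\boldsymbol x_j,\boldsymbol x_k$ preserve the joint law and $\delta$, and they act transitively on the splittings. Thus $P(\rho\ge\delta/2)\ge2/3$. On this event, (4) gives $\zeta/(\eta+\varepsilon)\le16\delta/\sqrt n$. Finally, $\delta/\sqrt n\xrightarrow{P}0$ because $Z(\boldsymbol\kappa)=0$. $\square$

*Proposition 2:* Under Assumption 1, if (3) holds for every label pattern, then Assumption 2 holds.

*Proof:* Suppose $\kappa_{pq}=\kappa_{ps}$ with $q\ne s$. After exchanging $q$ and $s$ if needed, assume $q\ne p$. The pattern $(p,q,p,s)$ has $H(\boldsymbol\kappa)=0$, and (3) gives it a positive limit. Lemma 1 then forces $Z(\boldsymbol\kappa)=0$, so $\kappa_{pp}=\kappa_{pq}$. Proposition 1 now applies to the pattern $(p,p,p,q)$ and excludes the limit in $(0,1)$ that (3) requires. $\square$

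## IV. Examples and Results

This section examines Assumption 3. It is not needed for the proof of Theorem 1.

### A. Populations Satisfying the Fluctuation Assumption

*Proposition 3:* Under Assumption 1, a population $\mathcal F_p$ satisfies Assumption 3 in each of the following cases.

1) Its squared distance, after deterministic centering and scaling, converges in law to a distribution without atoms.
2) It is Gaussian, with any covariance $\boldsymbol\Sigma_p\ne\mathbf 0$.
3) Its features are independent and $\tau_p>0$. They may be discrete and need not be identically distributed.

*Proof:* In case 1), let $\beta_n$ be the scaling. Then $W/\beta_n$ converges in law to the difference of two independent atomless variables, which is almost surely finite and nonzero. Cases 2) and 3) are proved in Appendixes A and B. $\square$

Theorem 1 and Propositions 2 and 3 combine into an exact criterion.

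*Corollary 1:* Let Assumption 1 hold, and let each population be of one of the three types above. Then (3) holds for every label pattern if and only if Assumption 2 holds.

This covers the two synthetic models of [1].

- In SD-1, $(\kappa_{11}^2,\kappa_{12}^2,\kappa_{22}^2)=(1,\,3.5,\,4)$.
- In SD-2, read as having independent features, the scales are equal and $(a_{12},a_{13},a_{23})=(0.16,\,0.81,\,0.25)$.

Assumption 2 holds in both. Adding independent, identically distributed uniform noise shifts every $\kappa_{pq}^2$ by the same amount, which preserves it. With or without noise, the features form independent, identically distributed blocks of size one or two, with at most one feature left over. The classical central limit theorem then gives case 1).

### B. Failure Within One Cluster

*Example 2:* Let $g_1,g_2,\dots$ be independent standard normal variables, and let $\xi$ be an independent uniform sign. Define a population by

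$$x^{(t)}=g_t+\xi\,t^{-1/10},\qquad t=1,\dots,n.$$

Write $\boldsymbol w=(t^{-1/10})_{t\le n}$ and $B_n=\|\boldsymbol w\|^2\sim\frac54n^{4/5}$. Two independent samples satisfy

$$d_{ij}^2=\|\boldsymbol g_i-\boldsymbol g_j\|^2+2(\xi_i-\xi_j)\langle\boldsymbol g_i-\boldsymbol g_j,\boldsymbol w\rangle+(\xi_i-\xi_j)^2B_n.\tag{7}$$

The three terms have variances $8n$, $16B_n$, and $4B_n^2$, so $\operatorname{Var}(d_{ij}^2)=O(n^{8/5})$. The mean is zero, $\tau^2=1$, and all fourth moments are at most 10. Thus Assumption 1 holds. If $\mathcal N(\mathbf 1,\boldsymbol I)$ is added as a second population, Assumptions 1 and 2 both hold.

Draw all four samples from the first population. Condition on the event $\xi_i=\xi_k\ne\xi_j=\xi_l$, which has probability $1/8$. By (7), the squared interpair distances are $2n+4B_n+O_P(\sqrt n)$, and the squared intrapair distances are $2n+O_P(\sqrt n)$.

Consequently, the interpair distances differ from one another by $O_P(1)$. Each exceeds each intrapair distance by $(1+o_P(1))\sqrt2\,B_n/\sqrt n$. Hence

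$$\eta=O_P(n^{1/2}),\qquad \zeta=(25+o_P(1))\,n^{3/5}.$$

So $\mathcal T^\star\xrightarrow{P}0$ on an event of probability $1/8$, whereas (3) requires the limit 1. By Proposition 1, $\mathcal T^\star$ has no constant limit at all. Assumption 3 therefore cannot be deleted from Theorem 1.

### C. Sensitivity to the Parameter $\varepsilon$

Assumption 3 can be avoided by changing the tensor slightly. Let $V_n=o(n^2)$ be the largest within-cluster variance of a squared distance. Replace $\varepsilon$ by any $\varepsilon_n>0$ with $\sqrt{V_n}=o(\varepsilon_n)$ and $\varepsilon_n=o(n)$.

Lemma 1 is unaffected, since it uses only $\varepsilon/n\to0$. For four equal labels, Chebyshev's inequality gives $\zeta\le8\delta^2\le8\Delta=o_P(\varepsilon_n)$. The modified tensor thus satisfies (3) under Assumptions 1 and 2 alone.

## V. Conclusion

The limit theorem of [1] is false as printed, but its conclusion has a short proof once two hypotheses are added. For unequal labels, it follows from the zero sets of $Z$ and $H$. For equal labels, it follows from inequality (6). The separation assumption is necessary, and for nondegenerate Gaussian populations or independent features it is the only addition required. For general populations, the fluctuation assumption is sufficient and cannot simply be removed, but it is not claimed to be the weakest possible.

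## Appendix

### A. Gaussian Populations

Write $W=\|\boldsymbol y\|^2-\|\boldsymbol y'\|^2=\langle\boldsymbol y-\boldsymbol y',\boldsymbol y+\boldsymbol y'\rangle$, with $\boldsymbol y,\boldsymbol y'$ independent and distributed as $\mathcal N(\mathbf 0,2\boldsymbol\Sigma_p)$. The vectors $\boldsymbol y\pm\boldsymbol y'$ are independent and distributed as $\mathcal N(\mathbf 0,4\boldsymbol\Sigma_p)$. Let $\nu_t$ be the eigenvalues of $\boldsymbol\Sigma_p$, and set $\beta_n=4(\sum_t\nu_t^2)^{1/2}$. Conditioning on one of the two vectors gives

$$W/\beta_n\overset{d}{=}g_0\sqrt Q,\qquad Q=\frac{\sum_t\nu_t^2g_t^2}{\sum_t\nu_t^2},$$

where $g_0,\dots,g_n$ are independent standard normal variables. Thus $E(W/\beta_n)^2=1$. Convexity of $z\mapsto z^{-1/4}$ gives $EQ^{-1/4}\le E|g_0|^{-1/2}$, so

$$E\,(\beta_n/|W|)^{1/2}\le\big(E|g_0|^{-1/2}\big)^2<\infty.$$

Markov's inequality yields both bounds in Assumption 3. $\square$

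### B. Independent Features

The argument is a standard symmetrization, combined with the following theorem of Erdős [6]. If $N$ real numbers of modulus at least $h>0$ receive independent uniform signs, their sum lies in a given open interval of length $2h$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.

Write $W=\sum_tW_t$, where

$$W_t=(x_i^{(t)}-x_j^{(t)})^2-(x_k^{(t)}-x_l^{(t)})^2.$$

These terms are independent and symmetric, and $EW_t^2\le C$ for a constant $C>0$. Hence $W/\sqrt n=O_P(1)$. It remains to show that $\sqrt n/|W|=O_P(1)$.

Let $y_1,y_2,y_3$ be independent copies of feature $t$, whose variance is $v_t$. The smallest of their three pairwise gaps is at most half the largest. The squared gaps therefore have range at least $\frac34(y_1-y_2)^2$. This range is at most $\sum_{a<b}|(y_a-y_b)^2-Y|$, where $Y$ is a copy of $(y_1-y_2)^2$ independent of all three variables. Taking expectations gives $E|W_t|\ge v_t/2$.

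Set $h=\tau_p^2/8$, $M=8C/\tau_p^2$, and $N=\#\{t:|W_t|>h\}$. Summing the expectations of

$$|W_t|\le h+M\,\mathbb 1\{|W_t|>h\}+W_t^2/M$$

gives $M\,EN\ge\frac12\operatorname{tr}\boldsymbol\Sigma_p-\frac14n\tau_p^2=(\frac14\tau_p^2+o(1))\,n$. Since $\operatorname{Var}N\le n$, there is $\gamma>0$ with $P(N\ge\gamma n)\to1$.

Condition on all $|W_t|$ and on the signs of the terms with $|W_t|\le h$. The remaining $N$ signs are independent and uniform. For $\alpha>0$, the interval $[-\alpha\sqrt n,\alpha\sqrt n]$ is covered by at most $1+\alpha\sqrt n/h$ open intervals of length $2h$. Erdős's theorem gives

$$\limsup_{n\to\infty}P\big(|W|\le\alpha\sqrt n\big)\le\frac{\alpha}{h\sqrt\gamma}.$$

Letting $\alpha\to0$ proves Assumption 3 with $\beta_n=\sqrt n$. $\square$
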